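# Optimal Constants and Exact Conditions for the Global Lipschitz Stability of Bayesian Sequential Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Gorodetsky (2025) gave sufficient conditions for the prior-to-posterior map to be pointwise globally Lipschitz in inverse problems, state estimation, and parameter-state estimation. We replace these conditions by characterizations. Under the total variation and Hellinger distances, we determine the optimal Lipschitz constant at every prior up to universal factors, with no boundedness or mixing assumption. We also find the best Hellinger constant that depends only on the ratio of the maximal likelihood to the evidence. Under the 1-Wasserstein distance, we remove the assumption of a bounded space and give two conditions that are together necessary and sufficient. For a class of Gaussian noise models, we obtain a constant that involves no diameter and has the optimal order in the evidence. The accompanying learning error bounds can be linear in the number of steps where the earlier ones are exponential.

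## 1 Introduction

Bayesian sequential learning (BSL) builds posteriors $P_k=F_k(P_{k-1})$ one observation at a time. A practical method carries an approximation $Q_{k-1}$ instead, and replaces its exact update $Q_k^*=F_k(Q_{k-1})$ by a tractable $Q_k$. Following Wang and Gorodetsky (2025), cited below as [WG], we call $d(P_k,Q_k)$ the *learning error* and $d(Q_k^*,Q_k)$ the *incremental approximation error*.

The two errors are linked by the main theorem of [WG], their Theorem 14:
$$d(F_k\mu,F_k\nu)\le K(\mu)\,d(\mu,\nu)\qquad\text{for all admissible }\nu .$$
It covers inverse problems (IP), state estimation (SE), and parameter-state estimation (PS). Let $C$ be the supremum of the one-step likelihood, $Z$ the evidence of $\mu$, and $\Lambda=C/Z$. Their constant is $\Lambda$ for the total variation (TV) distance and $2\sqrt\Lambda$ for the Hellinger distance. Their Wasserstein constant grows linearly with the diameter of the space, so it gives nothing on $\mathbb R^n$. This leaves three questions.

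**QUESTION 1 (size of the constant):** How large is the optimal $K(\mu)$ for a given model and prior?

**QUESTION 2 (unbounded spaces):** Exactly which models are pointwise globally Lipschitz under the Wasserstein distance?

**QUESTION 3 (accumulation):** Must a general learning error bound multiply the one-step constants?

### 1.1 Contributions

1. (**The optimal TV and Hellinger constants**) Theorem 1 determines both up to universal factors, for every model and prior. Theorem 2 shows that $C<\infty$ is necessary for stability at all priors, unless the map is constant. It also lowers $2\sqrt\Lambda$ to $(\Lambda+\sqrt{\Lambda^2-\Lambda})^{1/2}$, which is optimal for each $\Lambda\ge1$.

2. (**Wasserstein stability on arbitrary Polish spaces**) Theorem 3 characterizes both local and global stability. The two differ already for the logistic likelihood. For Gaussian noise, Theorem 6 gives a constant of the optimal order $\Lambda\sqrt{\log\Lambda}$. On bounded spaces, Proposition 8 halves the diameter term of [WG].

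3. (**Learning error**) Theorem 5 replaces products of one-step constants by multi-step likelihood ratios. It also removes the factor $2^{k-j}$ from the Hellinger bounds of [WG].

### 1.2 Related work

#### 1.2.1 Posterior stability in Bayesian learning

**Inverse problems.** The role of $\Lambda$ as the local TV sensitivity goes back to Diaconis and Freedman (1986). Sprungk (2020) proved a global TV bound and local Hellinger and Wasserstein bounds. Cvetković and Lie (2025) added lower bounds on the distance between two given posteriors. On unbounded spaces, Garbuno-Inigo et al. (2023) measure the prior error with a different transport cost. Hosseini and Huang (2026) and Ni et al. (2026) bound $W_1$ between posteriors by $W_2$ between priors. The constants in these last three works depend on both priors. We keep $W_1$ on both sides, with a constant that depends on one prior.

**State estimation.** Classical Feynman–Kac estimates combine a likelihood ratio with a Dobrushin coefficient (Del Moral, 2004, Chapter 4). Section 6.1 shows that this product can exceed the optimal constant by an arbitrary factor. When the likelihood is constant, the update is a Markov kernel. Its worst-case contraction is then governed by its TV or Hellinger diameter (Dobrushin, 1956; Polyanskiy and Wu, 2017; Ordentlich and Polyanskiy, 2022). Theorem 1 is a counterpart of these facts for the nonlinear Bayes map.

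#### 1.2.2 Error analyses for approximate approaches

The closest result is Theorem 16 of [WG]. Del Moral and Gerber (2026) prove time-uniform perturbation bounds under local minorization and confinement conditions. González et al. (2026) bound the expected error of misspecified filters using contraction of the dynamics. Our TV and Hellinger error bounds are not time-uniform. They need only bounded likelihoods, hold for each data sequence, and cover static parameters.

We borrow several devices. Centering the kernel at the posterior and telescoping over time are standard for Feynman–Kac models (Del Moral, 2004). Capping weights is familiar from importance sampling (Ionides, 2008). The sine distance of Appendix C comes from quantum information (Gilchrist et al., 2005). The use of Hellinger distances between unnormalized measures follows [WG] and Zhao and Cui (2024). Conditions like (3) below arise for multiplication operators on Lipschitz spaces (Abbar et al., 2024).

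### 1.3 Organization of the paper

Section 2 fixes the setting, Section 3 states the main results, and Section 4 discusses them. Section 5 treats Gaussian noise, Section 6 gives two examples, and Section 7 concludes. The proofs are in the appendices.

## 2 Background

### 2.1 Notation

Let $(E,d_E)$ be a Polish metric space. Fix $o\in E$ and put $\rho(x)=1+d_E(x,o)$. We write $\mu(f)=\int f\,d\mu$, and $\mathrm{Lip}(f)$ for the best Lipschitz constant of $f$. The set of probability measures with $\mu(\rho)<\infty$ is $\mathcal P_1$. For a kernel $L$, we write $Lf(x)=\int f(u)L(x,du)$ and $\mu L=\int L(x,\cdot)\,\mu(dx)$.

### 2.2 Definitions

If $\mu,\nu$ have densities $p,q$ with respect to a measure $\lambda$, then
$$d_{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|,\qquad d_H^2(\mu,\nu)=\tfrac12\int(\sqrt p-\sqrt q)^2d\lambda .$$
For a signed measure $\sigma$ with $\sigma(E)=0$ and $|\sigma|(\rho)<\infty$, let $\|\sigma\|=\sup\{\sigma(f):\mathrm{Lip}(f)\le1\}$. By Kantorovich–Rubinstein duality, $W_1(\mu,\nu)=\|\mu-\nu\|$.

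We use the standard facts that $d_H^2\le d_{TV}\le\sqrt2\,d_H$ and that
$$2d_H^2(\mu,\nu)=\sup\sum_i\big(\sqrt{\mu(A_i)}-\sqrt{\nu(A_i)}\big)^2,\tag{1}$$
where the supremum is over finite Borel partitions. By convexity, closed TV and Hellinger balls contain all mixtures of their elements.

### 2.3 Problem statement and unified framework

Fix a step $k$ and the data $y_k$. Let $h_k$ and $T_k$ be the observation and transition densities. Each problem is described by a nonnegative kernel $L$:

| Problem | $E$ | Kernel |
|---|---|---|
| IP | $\mathcal X$ | $L(x,\cdot)=h_k(y_k,x)\,\delta_x$ |
| SE | $\mathcal X$ | $L(x,du)=h_k(y_k,u)T_k(u,x)\,du$ |
| PS | $\mathcal X\times\mathcal W$ | $L((x,w),d(u,w'))=h_k(y_k,u,w)T_k(u,x,w)\,du\,\delta_w(dw')$ |

Our general results hold for any nonnegative kernel whose *one-step likelihood* $g=L1$ is finite and not identically zero. Write $L(x,\cdot)=g(x)M_x$ with $M_x$ a probability measure, and set $M_x=\delta_x$ where $g(x)=0$.

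The *evidence* is $Z(\mu)=\mu(g)$. The *admissible priors* are the probability measures in $\mathcal A=\{\mu:0<Z(\mu)<\infty\}$, and the prior-to-posterior map is
$$F\mu=\mu L/Z(\mu).$$
Thus $M_x=F\delta_x$ when $g(x)>0$. We put $C=\sup g$, and for a given $\mu$ we abbreviate $Z=Z(\mu)$, $P=F\mu$ and $\Lambda=C/Z$.

For $W_1$, we assume that every $M_x$ lies in $\mathcal P_1$ and replace $\mathcal A$ by $\mathcal A_1=\{\mu\in\mathcal A\cap\mathcal P_1:F\mu\in\mathcal P_1\}$.

The *optimal constant* $K_d(\mu)\in[0,\infty]$ is the supremum of $d(F\mu,F\nu)/d(\mu,\nu)$ over admissible $\nu\ne\mu$. We write $K_{TV}$, $K_H$, $K_W$ for the three distances. The map is *pointwise globally Lipschitz* if $K_d(\mu)<\infty$ for every admissible $\mu$. It is *pointwise locally Lipschitz* if, for every such $\mu$, the ratio is bounded for $\nu$ in some ball around $\mu$.

**Remark.** In SE and PS, [WG] require an everywhere finite predictive density, and in PS a prior with a Lebesgue density. The formula for $F$ needs neither. Our upper bounds therefore hold on their classes of priors. Our lower bounds and necessity statements refer to $\mathcal A$ and $\mathcal A_1$.

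## 3 Main results

### 3.1 Assumptions

Theorem 1 needs no further assumption. For the Wasserstein distance, define for $R\in\mathcal P_1$
$$\Psi_R(x)=g(x)(M_x-R),\qquad \ell(R)=\sup_{x\ne x'}\frac{\|\Psi_R(x)-\Psi_R(x')\|}{d_E(x,x')}.$$
In particular, $\ell(\delta_o)=\sup\{\mathrm{Lip}(Lf):\mathrm{Lip}(f)\le1,\ f(o)=0\}$.

**Assumption W.1 (regularity).** $\mathrm{Lip}(g)<\infty$ and $\ell(\delta_o)<\infty$.

**Assumption W.2 (two-point growth).** There is $\kappa<\infty$ such that
$$L\rho(x)\le\kappa\,\big[g(x)\rho(x')+g(x')\rho(x)\big]\qquad\text{for all }x,x'\in E.$$

Under W.1, we have $\ell(R)\le\ell(\delta_o)+\mathrm{Lip}(g)W_1(R,\delta_o)<\infty$. Moreover, $L\rho$ is Lipschitz, so $\mathcal A_1=\{\mu\in\mathcal P_1:\mu(g)>0\}$.

### 3.2 Optimal constants under the total variation and Hellinger distances

Fix $\mu\in\mathcal A$. Capping the likelihood at a level $\gamma>0$ gives
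$$\alpha(\gamma)=\frac{\mu(g\wedge\gamma)}{\gamma}\in(0,1],\qquad P^\gamma=\frac{\int(g(x)\wedge\gamma)M_x\,\mu(dx)}{\mu(g\wedge\gamma)}.$$
Define
$$B_{TV}(\mu)=\sup_{g(x)>0}\frac{d_{TV}(M_x,P)}{\alpha(g(x))}+\sup_{\gamma>0}\frac{d_{TV}(P^\gamma,P)}{\alpha(\gamma)},$$
$$B_{H}(\mu)=\sup_{g(x)>0}\frac{d_{H}(M_x,P)}{\sqrt{\alpha(g(x))}}+\sup_{\gamma>0}\frac{d_{H}(P^\gamma,P)}{\sqrt{\alpha(\gamma)}}.$$

**Theorem 1 (The optimal constants up to universal factors).** *For every kernel $L$ and every $\mu\in\mathcal A$, the following hold in $[0,\infty]$:*
$$\tfrac14B_{TV}(\mu)\le K_{TV}(\mu)\le4B_{TV}(\mu),\qquad \tfrac17B_H(\mu)\le K_H(\mu)\le13B_H(\mu).$$

*Proof.* See Appendix B.

The next theorem settles what can be said in terms of $\Lambda$ alone.

**Theorem 2 (Sharp bounds in terms of $\Lambda$).**

*(a) If $C<\infty$, then for every $\mu\in\mathcal A$ we have $K_{TV}(\mu)\le\Lambda$ and*
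$$K_H(\mu)\le\Big(\Lambda+\sqrt{\Lambda^2-\Lambda}\Big)^{1/2}<\sqrt{2\Lambda}.\tag{2}$$

*(b) In IP with $C<\infty$ and a nonatomic prior, $K_{TV}(\mu)=\Lambda$ and $K_H(\mu)\ge\sqrt\Lambda$. If in addition $g$ is an indicator function, the first inequality in (2) is an equality.*

*(c) Suppose $F$ is not constant. Under either distance, the following are equivalent: $F$ is continuous on $\mathcal A$; $F$ is pointwise globally Lipschitz; $C<\infty$.*

*Proof.* See Appendix C.

The TV statements in (a) and (b) are essentially known from [WG] and Diaconis and Freedman (1986). We include them for completeness.

### 3.3 Exact conditions under the Wasserstein distance

**Theorem 3 (Characterization of Wasserstein stability).** *Suppose $F$ is not constant on $\mathcal A_1$.*

*(a) $F$ is pointwise locally Lipschitz under $W_1$ if and only if W.1 holds.*

*(b) $F$ is pointwise globally Lipschitz under $W_1$ if and only if W.1 and W.2 hold. In that case,*
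$$K_W(\mu)\le\frac{\ell(P)+4\kappa\,\mu(\rho)\,\mathrm{Lip}(g)}{Z}+2\kappa .$$
*If W.2 fails, then $K_W(\mu)=\infty$ for every $\mu\in\mathcal A_1$.*

*(c) If W.1 holds and $\mu\in\mathcal A_1$ has full support, then $K_W(\mu)\ge\ell(P)/Z$.*

**Corollary 4 (Inverse problems).** *In IP, Assumptions W.1 and W.2 are equivalent, respectively, to*
$$\sup_{x\ne x'}\rho(x)\frac{|g(x)-g(x')|}{d_E(x,x')}<\infty\tag{3}$$
*and to the existence of $c\in(0,\infty)$ such that*
$$\rho(x)\ge c\,\rho(x')\ \Longrightarrow\ g(x)\le c\,g(x').\tag{4}$$
*For $g\in C^1(\mathbb R^n)$, condition (3) holds if and only if $g$ and $\rho|\nabla g|$ are bounded.*

*Proofs.* See Appendix D.

### 3.4 Learning error bounds

We restore the step index. Let $Q_0=P_0$, assume that $P_{i-1}$ and $Q_{i-1}$ are admissible at each step $i\le k$, and put $\varepsilon_j=d(Q_j^*,Q_j)$ for the distance in question. Set $\Lambda_{l,l}=1$ and, for $j<l$,
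$$\Lambda_{j,l}=\frac{\sup_x\,(L_{j+1}\cdots L_l1)(x)}{\prod_{i=j+1}^lZ_i(P_{i-1})}.$$
This is the maximal joint likelihood of $y_{j+1:l}$ divided by $p(y_{j+1:l}\mid y_{1:j})$. It does not depend on the approximate method.

**Theorem 5.** *(a) If $C_i<\infty$ for all $i\le k$, then*
$$d_{TV}(P_k,Q_k)\le2\max_{l\le k}\sum_{j=1}^l\Lambda_{j,l}\,\varepsilon_j,\qquad d_H(P_k,Q_k)\le2\sqrt2\,\max_{l\le k}\sum_{j=1}^l\sqrt{\Lambda_{j,l}}\,\varepsilon_j .$$

*(b) Under the same assumption,*
$$d_H(P_k,Q_k)\le\varepsilon_k+\sqrt2\sum_{j=1}^{k-1}\varepsilon_j\prod_{i=j+1}^k\sqrt{\frac{C_i}{Z_i(P_{i-1})\vee Z_i(Q_{i-1})}}.$$

*(c) If W.1 and W.2 hold at each step and $Q_0,\dots,Q_k\in\mathcal P_1$, then*
$$W_1(P_k,Q_k)\le\sum_{j=1}^k\varepsilon_j\prod_{i=j+1}^k\big(K_{W,i}(P_{i-1})\wedge K_{W,i}(Q_{i-1})\big)<\infty .$$

*Proof.* See Appendix E.

## 4 Discussion

### 4.1 What determines the constant

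Theorem 1 says that two perturbations of the prior are nearly the worst possible. One removes mass where the likelihood is high. The other does the same and then inserts an atom.

Each supremum in $B_{TV}$ is at most $\Lambda$, because $\alpha(\gamma)\ge1/\Lambda$ for $\gamma\le C$ and $P^\gamma=P$ for $\gamma\ge C$. Unlike $\Lambda$, these suprema take into account how little $M_x$ may depend on $x$.

Neither supremum can be omitted. The second vanishes when $g$ is constant. For the converse, take IP on $\{0,1\}$ with $\mu\{1\}=p$, $g(1)=1$ and $g(0)=p^2$. Then $P\{0\}\le p\le\alpha(1)$ and $\alpha(p^2)=1$, so the first supremum is at most $1$. Yet $\nu=\delta_0$ shows that $K_{TV}(\mu)\ge(1-p)/p$.

### 4.2 Local versus global stability

For a bounded distance, a pointwise local Lipschitz bound automatically extends to a global one with a larger constant. Under $W_1$ on an unbounded space, Assumption W.2 is exactly what the extension requires.

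On $\mathbb R$, the logistic likelihood $g(x)=(1+e^{-x})^{-1}$ satisfies (3). It violates (4), as one sees by taking $x'\to-\infty$ and $x=c\rho(x')$. The Poisson likelihood $g(x)\propto\exp(yx-e^x)$ behaves in the same way, with $x'\to+\infty$ and $x=-c\rho(x')$. Both updates are locally Lipschitz at every prior in $\mathcal P_1$ and globally Lipschitz at none.

## 5 Application example: Gaussian noise

**Theorem 6.** *Let $g=c_0e^{-v^2/2}$, where $v\ge0$ and $\mathrm{Lip}(v)\le a$. Suppose that, for some $R\in\mathcal P_1$ and all $x,x'$,*
$$W_1(M_x,M_{x'})\le\beta\,d_E(x,x'),\qquad W_1(M_x,R)\le\tau\,(1+v(x)).$$
*Then for every $\mu\in\mathcal P_1$, with $\Lambda_0=c_0/Z$,*
$$K_W(\mu)\le\Lambda_0\Big(\beta+8a\tau\sqrt{\log(4\Lambda_0)}\Big).$$
*The order is optimal: in IP on $\mathbb R$ with $g(x)=e^{-x^2/2}$, there are priors with $\Lambda_0$ arbitrarily large and $K_W(\mu)\ge\frac25\Lambda_0\sqrt{\log\Lambda_0}$.*

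*Proof.* See Appendix F.

For $Y=X+\mathcal N(0,\sigma^2I)$ in $\mathbb R^n$, take $v(x)=|x-y|/\sigma$, $R=\delta_y$, $\beta=1$ and $\tau=1/a=\sigma$. This gives $K_W(\mu)\le9\Lambda\sqrt{\log(4\Lambda)}$. The dimension, the noise level and the prior enter only through $\Lambda$.

Now consider the state estimation model
$$X_k=\Phi(X_{k-1})+\mathcal N(0,\Sigma),\qquad Y_k=HX_k+\mathcal N(0,\Gamma),$$
with $\Phi$ Lipschitz and $\Sigma,\Gamma$ positive definite.

**Corollary 7.** *If $|\Phi|\le c(1+|H\Phi|)$ for some $c$, then Theorem 6 applies. This holds in particular when $H$ is injective or $\Phi$ is bounded. If $\Phi(x)=Ax$ and $HA\ne0$, then $F$ is pointwise globally Lipschitz under $W_1$ if and only if $\operatorname{rank}(HA)=\operatorname{rank}(A)$.*

*Proof.* See Appendix F.

## 6 Illustrative examples

### 6.1 A precise but surprising observation

Let $\mu=\mathcal N(0,1)$, $X_1=X_0+\mathcal N(0,1)$ and $Y=X_1+\mathcal N(0,\sigma^2)$. Fix the data $y$ and let $\sigma\to0$. Then $\Lambda\to\sqrt2\,e^{y^2/4}$, and
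$$M_x=\mathcal N\Big(y+\frac{\sigma^2(x-y)}{1+\sigma^2},\ \frac{\sigma^2}{1+\sigma^2}\Big).$$
The Dobrushin coefficient $\sup_{x,x'}d_{TV}(M_x,M_{x'})$ equals $1$, so it does not improve the bound $\Lambda$.

However, $d_{TV}(M_x,M_0)\le\sigma|x|$. The measures $P$ and $P^\gamma$ are mixtures of the $M_x$ with mixing density at most $\Lambda$ relative to $\mu$, so they lie within $\sigma\Lambda$ of $M_0$. Hence the second supremum in $B_{TV}$ tends to zero. So does the first, when restricted to $|x-y|\le r$ for a fixed $r$. For $|x-y|>r$, we have $\alpha(g(x))\ge\mu([y-r,y+r])$. Letting $r\to\infty$ and applying Theorem 1 gives
$$\limsup_{\sigma\to0}K_{TV}(\mu)\le4\qquad\text{for every }y,$$
in place of $\sqrt2\,e^{y^2/4}$.

### 6.2 Many observations of a static parameter

Let $P_0=\mathcal N(0,1)$, $Y_i=X+\mathcal N(0,1)$ and $y_i=(-1)^i$. Suppose $\varepsilon_j\le\varepsilon$ for all $j$. Then $P_j=\mathcal N(m_j,v_j)$ with $|m_j|\le v_j=1/(j+1)$. For $1\le j<l$, let $n=l-j$ and let $\bar y$ be the mean of $y_{j+1:l}$, so that $|\bar y|\le1/n$. A Gaussian integral gives
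$$\Lambda_{j,l}=\sqrt{\frac{l+1}{j+1}}\,\exp\frac{(\bar y-m_j)^2}{2(v_j+1/n)}\le e^{3/4}\sqrt{\frac{l+1}{j+1}}.$$
Since $\sum_{j=1}^l\big(\frac{l+1}{j+1}\big)^t\le\frac{l}{1-t}$ for $0<t<1$, Theorem 5(a) yields
$$d_{TV}(P_k,Q_k)\le9k\varepsilon,\qquad d_H(P_k,Q_k)\le6k\varepsilon .$$
On the other hand, $|y_i-m_{i-1}|\ge1$, so $\Lambda_{i-1,i}\ge e^{1/3}$ for $i\ge2$. In the method-independent bounds of [WG], the coefficient of $\varepsilon_1$ is therefore at least $e^{(k-1)/3}$ for TV and $(2e^{1/6})^{k-1}$ for Hellinger.

## 7 Conclusions

We have characterized pointwise global Lipschitz stability under all three distances in all three learning problems. Under the TV and Hellinger distances, the optimal constant is determined up to universal factors, which we have not tried to optimize. Under $W_1$ the criterion is exact, but we do not claim that the upper and lower bounds of Theorem 3 match. A Wasserstein analogue of Theorem 1 remains open.

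## Appendix A. Comparison with the results in [WG]

For $W_1$, [WG] assume that $E$ has finite diameter $D$ and that the following constant $C^*$ is finite. In IP, $C^*=\mathrm{Lip}(g)$. In SE and PS, $C^*$ is the integral over the new state $u$ of the Lipschitz constant of $h_kT_k$ as a function of $x$, respectively $(x,w)$. In IP and PS they also assume $C<\infty$. In PS they further assume $d_E((u,w),(u,w'))\le d_E((x,w),(x',w'))$ for all arguments.

**Proposition 8.** *Under these assumptions, $K_W(\mu)\le DC^*/Z$ in SE, and $K_W(\mu)\le(DC^*+C)/Z$ in IP and PS.*

*Proof.* By (8) below, $K_W(\mu)\le\sup_R\ell(R)/Z$. Let $\mathrm{Lip}(f)\le1$ and $f_0=f-R(f)$. Then $|f_0|\le D$ and $\Psi_R(x)(f)=Lf_0(x)$, so it suffices to bound $\mathrm{Lip}(Lf_0)$.

In IP, $\mathrm{Lip}(gf_0)\le DC^*+C$. In SE, $\mathrm{Lip}(Lf_0)\le DC^*$. In PS, we have $Lf_0(x,w)=\int f_0(u,w)h_kT_k\,du$. Changing the arguments of $h_kT_k$ contributes at most $DC^*$ to the Lipschitz constant, and changing $w$ in $f_0$ contributes at most $C$. ∎

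| Distance | [WG] | This paper |
|---|---|---|
| TV | $K\le\Lambda$ | $B_{TV}/4\le K\le\min(4B_{TV},\Lambda)$ |
| Hellinger | $K\le2\sqrt\Lambda$ | $B_H/7\le K\le13B_H$, and the sharp bound (2) |
| $W_1$, bounded, IP and PS | $K\le(2DC^*+C)/Z$ | $K\le(DC^*+C)/Z$ |
| $W_1$, bounded, SE | $K\le2DC^*/Z$ | $K\le DC^*/Z$ |
| $W_1$, unbounded | not covered | necessary and sufficient conditions |

The method-independent TV error bound of [WG] is $\sum_{j\le k}\varepsilon_j\prod_{i=j+1}^k\Lambda_{i-1,i}$. Every factor is at least $1$, and $\Lambda_{j,l}\le\prod_{i=j+1}^l\Lambda_{i-1,i}$. The TV bound of Theorem 5(a) is thus never more than twice theirs, and Section 6.2 shows that it can be exponentially smaller. Theorem 5(b) replaces $2^{k-j}$ by $\sqrt2$ in both of their Hellinger bounds.

## Appendix B. Proof of Theorem 1

Put $\theta=1$ for $d=d_{TV}$ and $\theta=1/2$ for $d=d_H$. Write $K=K_d(\mu)$. Let $B_1$ and $B_2$ be the suprema over $x$ and over $\gamma$, and let $B=B_1+B_2$.

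The function $\alpha$ is positive, continuous and nonincreasing, and it tends to $0$ as $\gamma\to\infty$. The function $\gamma\mapsto\gamma\alpha(\gamma)$ is nondecreasing.

### B.1 Lower bounds

Fix $\gamma>0$, write $\alpha=\alpha(\gamma)$, and let $\xi=(1\wedge\gamma/g)\mu$, with $\gamma/0=\infty$. Its mass is $1-m>0$, where $m\le\mu(g>\gamma)\le\alpha$.

Both $\mu$ and $\nu_0=\xi/(1-m)$ dominate $\xi$. Hence $d_{TV}(\mu,\nu_0)\le\alpha$, and so $d(\mu,\nu_0)\le\alpha^\theta$. Since $F\nu_0=P^\gamma$, we obtain $d(P^\gamma,P)\le K\alpha^\theta$. Thus $B_2\le K$.

Next take $\gamma=g(x)>0$ and $\nu_1=(\xi+\alpha\delta_x)/(1-m+\alpha)$. Both $\mu$ and $\nu_1$ dominate $\xi/(1-m+\alpha)$, which has mass at least $1-\alpha$. Hence $d(\mu,\nu_1)\le\alpha^\theta$. Since $\xi(g)=\alpha g(x)$, the posterior is $R:=F\nu_1=\frac12(P^\gamma+M_x)$. Therefore
$$d(R,P)\le K\alpha^\theta,\qquad d(R,P^\gamma)\le2K\alpha^\theta .$$

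We also have $d(M_x,R)\le c\,d(R,P^\gamma)$, with $c=1$ for TV and $c=1+\sqrt2$ for Hellinger. The TV case is clear. For the Hellinger case, let $a,b,r$ be the square roots of the densities of $P^\gamma,M_x,R$. Then $|b^2-r^2|=|r^2-a^2|$ and $a\le\sqrt2\,r$. Wherever $r>0$, this gives
$$|b-r|=|r-a|\,\frac{r+a}{r+b}\le(1+\sqrt2)\,|r-a|.$$

It follows that $d(M_x,P)\le(2c+1)K\alpha^\theta$, and so $B\le(2c+2)K$. The factor is $4$ for TV and $4+2\sqrt2<7$ for Hellinger.

### B.2 A supporting lemma

**Lemma 9.** *Let $\omega\ge0$ be bounded, with $\mu(\omega)=1$ and $z=\nu(\omega)>0$. Put $\Pi=\int\omega(x)M_x\,\mu(dx)$ and $N=\int\omega(x)M_x\,\nu(dx)$. If $\omega(x)\,d_H^2(M_x,\Pi)\le B^2$ for all $x$, then*
$$d_H(N/z,\Pi)\le\sqrt2\,B\Big(\frac1{\sqrt z}+\frac2z\Big)d_H(\mu,\nu).$$

*Proof.* Let $p,q$ be the densities of $\mu,\nu$ with respect to $\lambda=\mu+\nu$. For a Borel set $A$, put $m(x)=M_x(A)$, $\pi=\Pi(A)$, $n=N(A)$ and
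$$I(A)=\int(\sqrt q-\sqrt p)^2\,\omega\,(\sqrt m-\sqrt\pi)^2d\lambda .$$
Since $\int p\,\omega\,(m-\pi)\,d\lambda=0$, we have $n-z\pi=\int(q-p)\,\omega\,(m-\pi)\,d\lambda$. The Cauchy–Schwarz and Minkowski inequalities give
$$\begin{aligned}|n-z\pi|&\le I(A)^{1/2}\,\big\|\sqrt\omega\,(\sqrt q+\sqrt p)(\sqrt m+\sqrt\pi)\big\|_{L^2(\lambda)}\\&\le I(A)^{1/2}\big(\sqrt n+\sqrt{z\pi}+2\sqrt\pi\big)\\&\le I(A)^{1/2}\,(1+2/\sqrt z)\big(\sqrt n+\sqrt{z\pi}\big).\end{aligned}$$
Thus $(\sqrt n-\sqrt{z\pi})^2\le(1+2/\sqrt z)^2I(A)$.

For any finite partition, (1) and the hypothesis give $\sum_iI(A_i)\le4B^2d_H^2(\mu,\nu)$. Taking the supremum over partitions yields
$$2z\,d_H^2(N/z,\Pi)\le4B^2(1+2/\sqrt z)^2d_H^2(\mu,\nu).\qquad∎$$

### B.3 Upper bounds

Assume $B<\infty$, and let $\nu\in\mathcal A$ with $\varepsilon=d(\mu,\nu)>0$. We cap the likelihood at a level where a perturbation of size $\varepsilon$ cannot destroy the evidence. Put $\alpha_*=2\varepsilon$ for TV and $\alpha_*=32\varepsilon^2$ for Hellinger.

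**Choice of the cap.** Suppose first that $\alpha(\gamma)<\alpha_*$ for all $\gamma$. Then every $M_x$ with $g(x)>0$ lies within $B_1\alpha_*^\theta$ of $P$. So does their mixture $F\nu$, which proves the claim.

Otherwise, choose $\gamma$ with $\alpha(\gamma)=\alpha_*$, and set $\omega=(g\wedge\gamma)/(\gamma\alpha_*)$. Then $\mu(\omega)=1$ and
$$\omega(x)\le\frac1{\alpha_*},\qquad \omega(x)\le\frac1{\alpha(g(x))}\quad\text{if }g(x)>0.\tag{5}$$
The second inequality follows from the monotonicity of $\gamma\alpha(\gamma)$ when $g(x)\le\gamma$, and from that of $\alpha$ when $g(x)>\gamma$.

Let $z=\nu(\omega)>0$ and $Q=z^{-1}\int\omega(x)M_x\,\nu(dx)$. Since $g=g\wedge\gamma+(g-\gamma)_+$, the posterior $F\nu$ is a mixture of $Q$ and of measures $M_x$ with $g(x)>\gamma$. Each such $M_x$ lies within $B_1\alpha_*^\theta$ of $P$. Hence
$$d(F\nu,P)\le\max\{d(Q,P),\,B_1\alpha_*^\theta\}.\tag{6}$$

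**Total variation.** By (5), $z\ge1-\varepsilon/\alpha_*=1/2$. We have
$$z(Q-P)=(P^\gamma-P)+\int\omega(x)(M_x-P)\,(\nu-\mu)(dx).$$
Evaluate this on a Borel set. The first term has absolute value at most $B_2\alpha_*=2B_2\varepsilon$. By (5), the integrand has absolute value at most $B_1$, and $|\nu-\mu|(E)=2\varepsilon$. Thus $d_{TV}(Q,P)\le4B\varepsilon$, and (6) gives the claim.

**Hellinger.** With $p,q$ the densities of $\mu,\nu$, the triangle inequality in $L^2$ and (5) give
$$|\sqrt z-1|\le\|\sqrt\omega\,(\sqrt q-\sqrt p)\|_{L^2}\le\sqrt{2\varepsilon^2/\alpha_*}=\tfrac14 .$$
Again by (5),
$$\sqrt{\omega(x)}\,d_H(M_x,P^\gamma)\le\sqrt{\omega(x)}\,\big(d_H(M_x,P)+d_H(P,P^\gamma)\big)\le B_1+B_2 .$$
Lemma 9, with $\Pi=P^\gamma$ and $\sqrt z\ge3/4$, gives $d_H(Q,P^\gamma)\le\frac{44}9\sqrt2\,B\varepsilon$. Also $d_H(P^\gamma,P)\le4\sqrt2\,B_2\varepsilon$. Hence $d_H(Q,P)\le\frac{80}9\sqrt2\,B\varepsilon\le13B\varepsilon$, and (6) completes the proof. ∎

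## Appendix C. Proof of Theorem 2

For finite measures $\xi,\eta$, let $\Delta(\xi,\eta)$ be the $L^2$ distance between the square roots of their densities. For probability measures, define the sine distance
$$s(\mu,\nu)=\min_{c\ge0}\Delta(\mu,c\nu)=\sqrt{1-(1-d_H^2(\mu,\nu))^2}.$$
The minimum is attained at $c=(1-d_H^2(\mu,\nu))^2\le1$.

**Lemma 10.** *Let $\mu,\nu$ be probability measures.*

*(i) For every $c>0$, $d_{TV}(\mu,\nu)\le\sup_A|\mu(A)-c\nu(A)|$.*

*(ii) The function $s$ is a metric, and $d_H\le s\le\sqrt2\,d_H$.*

*(iii) If $L1\le C$, then $|\mu L(A)-\nu L(A)|\le C\,d_{TV}(\mu,\nu)$ for all $A$, and $\Delta(\xi L,\eta L)\le\sqrt C\,\Delta(\xi,\eta)$ for all finite measures $\xi,\eta$.*

*Proof.* (i) If $c\ge1$, use $\nu(A)-\mu(A)\le c\nu(A)-\mu(A)$. If $c<1$, use $\mu(A)-\nu(A)\le\mu(A)-c\nu(A)$.

(ii) The explicit formula gives everything except the triangle inequality. For that, insert the optimal $c,c'\le1$ in $\Delta(\mu,cc'\eta)\le\Delta(\mu,c\nu)+\sqrt c\,\Delta(\nu,c'\eta)$.

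(iii) The first claim holds because $0\le L\mathbf 1_A\le C$. For the second, multiplying both measures by $g$ increases $\Delta$ by at most the factor $\sqrt C$. By the data processing inequality, the Markov kernel $M$ does not increase it. ∎

**Part (a).** By Lemma 10(iii), $|P(A)-\frac{Z(\nu)}ZF\nu(A)|\le\Lambda\,d_{TV}(\mu,\nu)$. Lemma 10(i) then gives the TV bound. In the same way,
$$s(F\mu,F\nu)=\min_{c\ge0}\Delta(\mu L/Z,\,c\,\nu L/Z)\le\sqrt\Lambda\;s(\mu,\nu).\tag{7}$$
Let $\psi(t)=1-\sqrt{1-t}$, so that $d_H^2=\psi(s^2)$. Put $t=s^2(\mu,\nu)>0$ and $a=\sqrt{1-1/\Lambda}$. By (7), the ratio $d_H^2(F\mu,F\nu)/d_H^2(\mu,\nu)$ is at most $\psi(1\wedge\Lambda t)/\psi(t)$.

If $t\ge1/\Lambda$, this is at most $1/\psi(1/\Lambda)=\Lambda(1+a)$. If $t<1/\Lambda$, put $b=\sqrt{1-\Lambda t}$. Then $1-t=a^2+b^2/\Lambda\le(a+b)^2$, so
$$\frac{\psi(\Lambda t)}{\psi(t)}=\Lambda\,\frac{1+\sqrt{1-t}}{1+b}\le\Lambda\,\frac{1+a+b}{1+b}\le\Lambda(1+a).$$
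This proves (2).

**Part (b).** Let $\nu=(1-t)\mu+t\delta_x$. Then $F\nu=(1-t')P+t'\delta_x$ with $t'=tg(x)/((1-t)Z+tg(x))$. Since $\mu$ and $P$ are nonatomic, the prior and posterior TV distances are $t$ and $t'$. The squared Hellinger distances are $\psi(t)$ and $\psi(t')$. Both ratios tend to $g(x)/Z$ as $t\to0$, and we take the supremum over $x$.

Now let $g=\mathbf 1_A$, so that $\mu(A)=1/\Lambda$. The case $\Lambda=1$ has just been covered. Otherwise, take $x\in A$ and $\nu=(1-t)\mu(\cdot\mid A^c)+t\delta_x$. Then $F\nu=\delta_x$ and $d_H(P,F\nu)=1$. As $t\to0$, $d_H^2(\mu,\nu)\to\psi(1/\Lambda)$, which gives equality in (2).

**Part (c).** In view of (a), it suffices to show that continuity and $C=\infty$ force $F$ to be constant. Choose $x_n$ with $1\le g(x_n)\to\infty$, and put $t_n=g(x_n)^{-1/2}$. For any $\mu\in\mathcal A$, the priors $\nu_n=(1-t_n)\mu+t_n\delta_{x_n}$ converge to $\mu$, and $d_{TV}(F\nu_n,M_{x_n})\le Z(\mu)t_n\to0$. The two distances induce the same topology, so continuity gives $M_{x_n}\to F\mu$. This sequence does not depend on $\mu$, so $F$ is constant. ∎

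## Appendix D. Proofs of Theorem 3 and Corollary 4

### D.1 Two supporting inequalities

Let $\mu,\nu\in\mathcal A_1$, and write $\varepsilon=W_1(\mu,\nu)$ and $\varepsilon'=W_1(F\mu,F\nu)$. Since $\int\Psi_P\,d\mu=0$, we have the centering identity
$$Z(\nu)(F\nu-P)=\int\Psi_P\,d(\nu-\mu).$$
If $\mathrm{Lip}(f)\le1$, the function $x\mapsto\Psi_P(x)(f)$ is $\ell(P)$-Lipschitz. Applying this, and then exchanging $\mu$ and $\nu$, gives
$$Z(\nu)\,\varepsilon'\le\ell(P)\,\varepsilon,\qquad Z\,\varepsilon'\le\ell(F\nu)\,\varepsilon .\tag{8}$$

Suppose next that $x$ is an atom of $\mu$ and that $K_0$ is a Lipschitz constant of $F$ at $\mu$ on some ball. For any $x'$ and small $t>0$, the measure $\mu+t(\delta_{x'}-\delta_x)$ belongs to $\mathcal A_1$ and is at distance $t\,d_E(x,x')$ from $\mu$. Inserting it in the centering identity and letting $t\to0$ gives
$$\|\Psi_P(x')-\Psi_P(x)\|\le K_0Z\,d_E(x,x')\qquad\text{for all }x'\in E.\tag{9}$$

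### D.2 Proof of Theorem 3

**Sufficiency.** Under W.1, $Z-Z(\nu)\le\mathrm{Lip}(g)\,\varepsilon$. If $\mathrm{Lip}(g)\,\varepsilon\le Z/2$, then (8) gives $\varepsilon'\le2\ell(P)\varepsilon/Z$. This is the local statement.

Suppose that W.2 also holds. Integrating it against $\nu\otimes\nu$ gives $F\nu(\rho)\le2\kappa\,\nu(\rho)$, and likewise for $\mu$. Hence
$$\varepsilon'\le F\nu(\rho)+P(\rho)\le2\kappa\varepsilon+4\kappa\,\mu(\rho).$$
Together with (8), this yields
$$Z\varepsilon'\le\ell(P)\varepsilon+\min\{Z,\mathrm{Lip}(g)\varepsilon\}\,\varepsilon'\le\big(\ell(P)+2\kappa Z+4\kappa\,\mu(\rho)\,\mathrm{Lip}(g)\big)\varepsilon ,$$
which is the bound in (b).

**Necessity of W.1.** Suppose $F$ is pointwise locally Lipschitz, and take any sequence of pairs $x_n\ne x_n'$. Choose a probability measure $\eta=\sum_nc_n\delta_{x_n}$ with all $c_n>0$ and $\eta(\rho+L\rho)<\infty$. Since $g\le L\rho$, we also have $\eta(g)<\infty$.

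Choose $\mu_1,\mu_2\in\mathcal A_1$ with different posteriors, and replace each $\mu_i$ by $(1-t)\mu_i+t\eta\in\mathcal A_1$. For small $t>0$, the new posteriors $R_1,R_2$ are still different, and every $x_n$ is an atom of both priors. By (9), the difference quotients of $\Psi_{R_1}$ and $\Psi_{R_2}$ are bounded along the pairs $(x_n,x_n')$. The identities
$$\Psi_{R_1}-\Psi_{R_2}=g\,(R_2-R_1),\qquad \Psi_{\delta_o}=\Psi_{R_1}+g\,(R_1-\delta_o)$$
show the same for $g$, and then for $\Psi_{\delta_o}$. The sequence of pairs was arbitrary, so W.1 holds.

**Necessity of W.2.** Suppose $K=K_W(\mu)<\infty$ for a single $\mu\in\mathcal A_1$. For every $\nu\in\mathcal A_1$,
$$F\nu(\rho)\le P(\rho)+K\big(\mu(\rho)+\nu(\rho)\big)\le c\,\nu(\rho),\qquad c=P(\rho)+K\mu(\rho)+K .$$
Thus $\nu(L\rho)\le c\,\nu(g)\,\nu(\rho)$ for every finitely supported probability measure $\nu$, the case $\nu(g)=0$ being trivial. Take
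$$\nu=\frac{\rho(x')\delta_x+\rho(x)\delta_{x'}}{\rho(x)+\rho(x')}.$$
Dropping the term $L\rho(x')$ from the left side gives
$$L\rho(x)\le\frac{2c\,\rho(x)}{\rho(x)+\rho(x')}\,\big[g(x)\rho(x')+g(x')\rho(x)\big].$$
Hence W.2 holds with $\kappa=2c$. This completes (a) and (b).

**Part (c).** Fix $x\ne x'$, and let $\eta_r$ be $\mu$ conditioned on the ball of radius $r$ around $x$. For small $t>0$, the prior $\mu+t(\delta_{x'}-\eta_r)$ is admissible and lies within $t(d_E(x,x')+r)$ of $\mu$. The centering identity, as $t\to0$, gives
$$\|\Psi_P(x')-\Psi_P(x)\|-\ell(P)\,r\le K_W(\mu)\,Z\,(d_E(x,x')+r).$$
Let $r\to0$ and take the supremum over pairs. ∎

### D.3 Proof of Corollary 4

For any kernel,
$$\Psi_R(x)-\Psi_R(x')=g(x')(M_x-M_{x'})+(g(x)-g(x'))(M_x-R).\tag{10}$$
In IP with $g(x)\ge g(x')$, the test function $-d_E(x,\cdot)$ attains the norm of both summands. Therefore
$$\|\Psi_R(x)-\Psi_R(x')\|=g(x')\,d_E(x,x')+(g(x)-g(x'))\,W_1(\delta_x,R).\tag{11}$$

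Assume W.1, and take $R=\delta_o$. With $x'=o$, (11) shows that $C\le g(o)\vee\ell(\delta_o)<\infty$. For $g(x)\ge g(x')$, it bounds the quotient in (3) by $\mathrm{Lip}(g)+\ell(\delta_o)$. Exchanging $x$ and $x'$ adds at most $C$, because $\rho(x')\le\rho(x)+d_E(x,x')$. Hence (3) holds.

Conversely, let $c$ be the supremum in (3). Then $\mathrm{Lip}(g)\le c$, and taking $x'=o$ gives $C\le g(o)+c$. By (11), $\ell(\delta_o)\le C+c$.

In IP, W.2 reads $g(x)\rho(x)\le\kappa[g(x)\rho(x')+g(x')\rho(x)]$. If $\rho(x)\ge2\kappa\rho(x')$, this forces $g(x)\le2\kappa g(x')$, which is (4). Conversely, (4) gives W.2 with $\kappa=c$.

Finally, let $g\in C^1(\mathbb R^n)$. Condition (3) bounds $g$, as shown above, and it bounds $\rho|\nabla g|$ on letting $x'\to x$. For the converse, the quotient in (3) is at most $2C$ when $|x-x'|\ge\rho(x)/2$. Otherwise $\rho\ge\rho(x)/2$ on the segment $[x,x']$, and the quotient is at most $2\sup\rho|\nabla g|$. ∎

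## Appendix E. Proof of Theorem 5

**Part (a).** Put $\bar L_i=L_i/Z_i(P_{i-1})$ and $\bar L_{j,l}=\bar L_{j+1}\cdots\bar L_l$, with $\bar L_{l,l}$ the identity. Then $\bar L_{j,l}1\le\Lambda_{j,l}$. Define
$$c_0=1,\qquad c_j=c_{j-1}\frac{Z_j(Q_{j-1})}{Z_j(P_{j-1})},\qquad c^*=\max_{0\le j\le k}c_j .$$
Fix $l\le k$ and let $\xi_j=c_jQ_j\bar L_{j,l}$ for $0\le j\le l$. Then
$$\xi_0=P_l,\qquad \xi_l=c_lQ_l,\qquad \xi_{j-1}=c_jQ_j^*\bar L_{j,l}.$$

For TV, let $S=\max_{l\le k}\sum_{j\le l}\Lambda_{j,l}\varepsilon_j$. The claim is trivial unless $S\le1/2$. Applying Lemma 10(iii) to each pair $\xi_{j-1},\xi_j$ and summing gives
$$|c_lQ_l(A)-P_l(A)|\le c^*S\qquad\text{for all }A\text{ and all }l\le k.$$
With $A=E$, this shows that $c^*\le1+c^*S$, so $c^*\le2$. Lemma 10(i) now gives $d_{TV}(P_k,Q_k)\le2S$.

For Hellinger, let $S=\sqrt2\max_{l\le k}\sum_{j\le l}\sqrt{\Lambda_{j,l}}\,\varepsilon_j$, and again assume $S\le1/2$. In the same way,
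$$|\sqrt{c_l}-1|\le\Delta(P_l,c_lQ_l)\le\sqrt{c^*}\,S .$$
Hence $\sqrt{c^*}\le2$, and $d_H(P_k,Q_k)\le s(P_k,Q_k)\le\Delta(P_k,c_kQ_k)\le2S$.

**Part (b).** Let $\lambda_i$ denote the factor with index $i$ in the product. Inequality (7) can be applied at either prior. With Lemma 10(ii), it gives, for $i\ge2$,
$$s(P_i,Q_i^*)\le\lambda_i\big(s(P_{i-1},Q_{i-1}^*)+\sqrt2\,\varepsilon_{i-1}\big).$$
Iterate from $P_1=Q_1^*$, and use $d_H(P_k,Q_k)\le s(P_k,Q_k^*)+\varepsilon_k$.

**Part (c).** The constants are finite by the sufficiency argument in Appendix D.2. As in [WG], iterate
$$W_1(P_i,Q_i)\le\big(K_{W,i}(P_{i-1})\wedge K_{W,i}(Q_{i-1})\big)W_1(P_{i-1},Q_{i-1})+\varepsilon_i.\qquad∎$$

## Appendix F. Proofs of Theorem 6 and Corollary 7

### F.1 Proof of Theorem 6

Rescale $L$ so that $c_0=1$, and keep the notation $\varepsilon,\varepsilon'$ of Appendix D. If $v(x)\le v(x')$, then $g(x)-g(x')=\int_{v(x)}^{v(x')}re^{-r^2/2}dr$. For $r\ge0$, we have $re^{-r^2/2}\le\frac23$ and $(1+r)re^{-r^2/2}\le2$. Hence $\mathrm{Lip}(g)\le\frac23a$, and (10) gives
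$$\ell(Q)\le\beta+a\big(2\tau+W_1(R,Q)\big)\qquad\text{for all }Q\in\mathcal P_1.\tag{12}$$
In particular, W.1 holds and $\mathcal A_1=\mathcal P_1$.

Let $\zeta(\nu)=\sqrt{2\log(1/Z(\nu))}$ and $\tilde\nu=g\nu/Z(\nu)$. Since $\tilde\nu(e^{v^2/2})=1/Z(\nu)$, Jensen's inequality gives $\tilde\nu(v)\le\zeta(\nu)$. Therefore
$$W_1(F\nu,R)\le\tau\,(1+\zeta(\nu)).\tag{13}$$
Put $t=\sqrt{2\log(4\Lambda_0)}\ge\zeta(\mu)$ and $u=a\varepsilon/Z$.

*Case $u\le1$.* Here $Z(\nu)\ge Z-\frac23a\varepsilon\ge Z/3$, so $\zeta(\nu)\le t$. The second inequality of (8), with (12) and (13), gives
$$\varepsilon'\le\Lambda_0\big(\beta+a\tau(3+t)\big)\varepsilon .$$

*Case $u>1$.* Since $Z\le\mu(v\le t)+e^{-t^2/2}$, we have $\mu(v\le t)\ge3Z/4$. The function $(1-(v-t)_+/(2u))_+$ is $a/(2u)$-Lipschitz, so
$$\nu(v\le t+2u)\ge\frac{3Z}4-\frac{a\varepsilon}{2u}=\frac Z4 .$$
Thus $Z(\nu)\ge\frac Z4e^{-(t+2u)^2/2}$, which gives $\zeta(\nu)\le2t+2u$. Applying (13) to both priors,
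$$\varepsilon'\le\tau(2+3t+2u)\le\tau u(4+3t)=\Lambda_0\,a\tau(4+3t)\,\varepsilon .$$

Since $\Lambda_0\ge1$, we have $4+3t\le8\sqrt{\log(4\Lambda_0)}$. The upper bound follows in both cases.

*Optimality.* Let $r\ge2$, $p=e^{-r^2/2}$ and $\mu=p\delta_1+(1-p)\delta_r$. Then $Z=p(e^{-1/2}+1-p)\in[p,2p]$ and $P\{r\}\ge1/2$. In particular, $r\ge\sqrt{2\log\Lambda_0}$, and $\Lambda_0\to\infty$ as $r\to\infty$. Apply (9) and (11) with $x=1$ and $x'\downarrow1$. This gives
$$K_W(\mu)\ge\Lambda_0e^{-1/2}\big(1+W_1(\delta_1,P)\big)\ge\frac{\Lambda_0\,r}{2\sqrt e}\ge\tfrac25\Lambda_0\sqrt{\log\Lambda_0}.\qquad∎$$

### F.2 Proof of Corollary 7

Let $S=H\Sigma H^\top+\Gamma$, $G=\Sigma H^\top S^{-1}$ and $\Sigma'=(I-GH)\Sigma$. Gaussian conditioning gives $g=c_0e^{-v^2/2}$ and $M_x=\mathcal N(m(x),\Sigma')$, where
$$v(x)=|S^{-1/2}(y_k-H\Phi(x))|,\qquad m(x)=(I-GH)\Phi(x)+Gy_k .$$
Both functions are Lipschitz. With $R=\mathcal N(0,\Sigma')$, we have $W_1(M_x,M_{x'})=|m(x)-m(x')|$ and $W_1(M_x,R)=|m(x)|$. If $|\Phi|\le c(1+|H\Phi|)$, then $|m|\le\tau(1+v)$ for some $\tau$, so Theorem 6 applies.

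Now let $\Phi(x)=Ax$. If the two ranks agree, then $H$ is injective on the range of $A$, and the growth condition holds.

Otherwise, choose $u$ with $HAu=0$ and $Au\ne0$. Then $g(x+tu)=g(x)$ and $m(x+tu)=m(x)+tAu$. In particular, $F$ is not constant. Since $HA\ne0$, there are $x,x'$ with $g(x)\ne g(x')$. For $f=|\cdot|$ and $o=0$,
$$Lf(x+tu)-Lf(x'+tu)=(g(x)-g(x'))\,t\,|Au|+O(1)\qquad(t\to\infty).$$
The two arguments stay at a fixed distance from each other, so W.1 fails. By Theorem 3, $F$ is not even pointwise locally Lipschitz. ∎
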